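\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mn}[1]{[\![#1]\!]}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Logarithmically Many Group Samples Suffice for Orbit Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a kernel over a group of transformations yields invariant features, and in practice the average runs over $r$ sampled group elements. For the Gaussian kernel on a compact subset of $\R^d$, Raj et al.\ proved uniform error $\varepsilon$ with $r$ of order $d/\varepsilon^2$ times a logarithm of the diameter. We show that, for every compact group acting orthogonally, $O(\log d/\varepsilon)$ Haar samples approximate the averaged kernel on all of $\R^d$ and for all bandwidths at once. For local invariance, given by a density $q$ with $\kappa=\int q^2$, the number of samples is $O(\varepsilon^{-2}\log\kappa+\varepsilon^{-1}\log d\,\log^3(e\kappa))$. Our lower bounds match both terms, apart from the factor $\log^3(e\kappa)$ in the second. For arbitrary distributions, including those on non-compact groups, the optimal order is $d/\varepsilon^2$.
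\end{abstract}

\section{Introduction}

Many learning problems come with transformations that should leave the prediction unchanged, such as relabeling the atoms of a molecule or rotating an image. When these transformations form a group $G$, an input $x\in\R^d$ can be represented by the distribution of $gx$ for a random $g\in G$. Drawing $g$ from the Haar measure gives full invariance. Drawing it from a distribution $q$ that favors elements near the identity gives \emph{local} invariance.

Raj, Kumar, Mroueh, Fletcher and Sch\"olkopf \cite{raj} embed these orbit distributions in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel. They approximate the embedding using $r$ sampled group elements and $s$ random Fourier templates. Their main result \cite[Theorem 3.1]{raj} bounds the kernel error on a compact set $X$ by $\varepsilon+1/r$ when $r$ and $s$ are both of order $d\varepsilon^{-2}\log(\diam(X)/\delta)$, where $\delta$ controls the failure probability. The number of templates is governed by the theory of ordinary Fourier features \cite{ss}. We study $r$, which is the factor by which invariance multiplies the cost of computing a feature.

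The strongest recent results on sampled group averages bound the averaging operator in norm \cite{tw1,twj,tw2}. They pay the logarithm of either $|G|$ or the dimension of the function space. For permutations of $d$ coordinates $\log|G|$ is of order $d\log d$, and for a continuous group acting on the Gaussian RKHS both quantities are infinite. In fact the operator need not converge. For planar rotations, Dirichlet's approximation theorem gives nontrivial characters arbitrarily close to $1$ on any finite sample, so the error in operator norm is $1$ for every $r$. We show that the embeddings of \emph{orbits} nevertheless converge uniformly, at a rate that depends on the dimension only through $\log d$.

\medskip
\noindent{\bf Contributions:} We analyze the features of \cite{raj} without modifying them. For Haar sampling on any compact group we reduce $r$ to $O(\log d/\varepsilon)$. This is an exponential gain in the dimension and a quadratic gain in the accuracy, and it removes all dependence on the diameter and the bandwidth. For a local distribution $q$ we show that the $\varepsilon^{-2}$ term is free of the dimension, with coefficient $\log\int q^2$. We also prove lower bounds. They match the Haar rate for random samples, and show that no choice of group elements and weights gains more than a factor $\log(1/\varepsilon)$ in the worst case when $\varepsilon\ge1/d$. The main new tool is a covering lemma for the sets of group elements that nearly fix a vector.

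\section{Formulation}

As in the proof of \cite[Theorem 3.1]{raj}, the group acts on $\R^d$ by orthogonal matrices. We identify each $g\in G$ with its matrix, and let $q$ be a probability distribution on $G$. If $G$ is compact, $\nu$ denotes its Haar probability measure. If $q$ also has a square integrable density, again written $q$, we put
\[
\kappa=\int_G q^2\,d\nu\in[1,\infty),\qquad \chi=\min\{1,\kappa-1\}.
\]
In all other cases $\kappa=\infty$. Thus $\log\kappa$ is the R\'enyi divergence of order two of $q$ from $\nu$, and $\kappa=1$ exactly for Haar sampling. The letters $C,c$ denote positive universal constants that may change between occurrences.

\subsection{Embeddings of orbit distributions}

Let $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$, and let $\cH$ be its RKHS on $\R^d$. The orbit embedding and the locally invariant kernel of \cite{raj} are
\[
\mu_x=\E_{g\sim q}\,k(gx,\cdot),\qquad k_{q,G}(x,y)=\langle\mu_x,\mu_y\rangle_\cH .
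\]
For independent $g_1,\dots,g_r\sim q$, their sampled versions are
\[
\widehat\mu_x=\frac1r\sum_{a=1}^r k(g_ax,\cdot),\qquad
\widehat k_{q,G}(x,y)=\langle\widehat\mu_x,\widehat\mu_y\rangle_\cH=\frac1{r^2}\sum_{a,b=1}^r k(g_ax,g_by).
\]

\subsection{Random Fourier features}

Draw templates $\omega_1,\dots,\omega_s\sim N(0,\sigma^{-2}I)$, independently of each other and of the group samples. The feature map is
\[
\psi_{RF}(x)=\frac1{r\sqrt s}\Big(\sum_{a=1}^r e^{-\mathrm i\langle\omega_j,g_ax\rangle}\Big)_{j=1}^s\in\mathbb C^s .
\]
The expectation of $\langle\psi_{RF}(x),\psi_{RF}(y)\rangle$ over the templates is $\widehat k_{q,G}(x,y)$.

\section{Theory}

Theorem \ref{thm:main} is our improvement of \cite[Theorem 3.1]{raj}. It rests on Theorem \ref{thm:embed}, which controls all orbit embeddings in the RKHS norm. Theorem \ref{thm:lower} gives lower bounds. All three are proved in the appendix.

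\subsection{Uniform Convergence}

\begin{theorem}[Uniform approximation of the invariant kernel]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$. Suppose that either $\kappa<\infty$ and
\begin{equation}\label{eq:ra}
r\ge C\left(\frac{\chi\log(2\kappa/\delta)}{\varepsilon^2}+\frac{\log(4d)\log^3(e\kappa)+\log(1/\delta)}{\varepsilon}\right),
\end{equation}
or $q$ is arbitrary and
\begin{equation}\label{eq:rb}
r\ge C\,\frac{d+\log(1/\delta)}{\varepsilon^2}.
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:global}
\sup_{\sigma>0}\ \sup_{x,y\in\R^d}\big|\widehat k_{q,G}(x,y)-k_{q,G}(x,y)\big|\le\varepsilon .
\end{equation}
If moreover $\sigma$ is fixed, $X\subset\R^d$ is compact and
\begin{equation}\label{eq:s}
s\ge C\,\frac{d\log(2+\diam(X)/\sigma)+\log(1/\delta)}{\varepsilon^2},
\end{equation}
then with probability at least $1-\delta$,
\[
\sup_{x,y\in X}\big|\langle\psi_{RF}(x),\psi_{RF}(y)\rangle-k_{q,G}(x,y)\big|\le\varepsilon .
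\]
\end{theorem}

For Haar sampling $\chi=0$, and \eqref{eq:ra} becomes
\[
r\ge C\,\frac{\log(4d/\delta)}{\varepsilon}.
\]
For fixed $\delta$, the first term of \eqref{eq:ra} is of order $\varepsilon^{-2}\log\kappa$ over the whole range $\kappa\ge1$. Condition \eqref{eq:ra} is the main result. Condition \eqref{eq:rb} comes from a standard VC argument, and \eqref{eq:s} is the known rate for ordinary Fourier features \cite{ss}.

\subsection{Approximation of Orbit Embeddings}

\begin{theorem}\label{thm:embed}
Let $\kappa<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{\sigma>0}\ \sup_{x\in\R^d}\|\widehat\mu_x-\mu_x\|_\cH^2\le C\,\frac{\log(4d)\log^3(e\kappa)+\log(1/\delta)}{r}.
\]
\end{theorem}

The proof has three ingredients. First, shrinking $x$ increases every value $k(gx,hx)$, so it suffices to treat vectors that are nearly fixed by a sizable part of the group. Second, for such a vector, the quadratic forms $v\mapsto\|gv-v\|^2$ of all elements $g$ that nearly fix it are dominated by a single form. This form is moderate at $x$ however large $\|x\|$ is, and it can be taken from a short list that does not depend on $x$. Third, in the coordinates of this form the kernel is a mixture of polynomials of low average degree, to which matrix concentration applies.

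\medskip
\noindent{\bf Remarks:}\\
{\bf (1)} For every $f\in\cH$ we have $|\frac1r\sum_a f(g_ax)-\E_{g\sim q}f(gx)|\le\|f\|_\cH\|\widehat\mu_x-\mu_x\|_\cH$. One sample therefore approximately symmetrizes the whole unit ball of $\cH$ in the supremum norm on $\R^d$. This includes predictors trained on that sample.\\
{\bf (2)} The Nystr\"om features of \cite{raj} are the coordinates of an orthogonal projection of $\widehat\mu_x$. Theorem \ref{thm:embed} bounds their group sampling error for all choices of landmarks.\\
{\bf (3)} Both $\widehat k_{q,G}-k_{q,G}$ and $\|\widehat\mu_x-\mu_x\|^2$ are linear in the base kernel. Hence \eqref{eq:global} and Theorem \ref{thm:embed} hold, on the same events, for all probability mixtures of Gaussian kernels. These include the kernel $e^{-\|x-y\|}$ and the Mat\'ern kernels.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $G=\{\pm1\}^d$ act by changing signs of coordinates, and let $X=\{0,\sqrt2\sigma\}^d$.
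\begin{enumerate}
\item[(i)] For every $K\ge1$ and $r\ge1$ there is a density $q$ with $\kappa\le K$ such that
\[
\E\sup_{x\in X}\big|\widehat k_{q,G}(x,x)-k_{q,G}(x,x)\big|\ge c\min\left\{1,\ \sqrt{\frac{\min\{d,\log K\}}{r}}+\frac{\log d}{r}\right\}.
\]
The same holds with $\|\psi_{RF}(x)\|^2$ in place of $\widehat k_{q,G}(x,x)$, for every $s$.
\item[(ii)] Let $q$ be the Haar measure and $1/d\le\varepsilon\le1/200$. If $h_1,\dots,h_r\in G$ and $w_1,\dots,w_r\in\R$ satisfy $|\sum_{a,b}w_aw_bk(h_ax,h_bx)-k_{q,G}(x,x)|\le\varepsilon$ for all $x\in X$, then
\[
r\ge\frac{c\log d}{\varepsilon\log(1/\varepsilon)}.
\]
\end{enumerate}
\end{theorem}

Consider the worst group sampling error over all $G$ and all $q$ with $\kappa\le K$. Theorems \ref{thm:main} and \ref{thm:lower} determine it up to constant factors when $K$ is bounded, when $\log K\ge d$, and for every $K\ge2$ once $r\ge\log^2(4d)\log^5(eK)$. In the remaining range the two bounds differ by at most a factor $C\log^3(eK)$.

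\section{Examples}

\subsection{Permutations}

Let $S_n$ permute the rows and columns of an $n\times n$ matrix simultaneously, as it does for Coulomb matrices. Here $d=n^2$. Table \ref{tab:perm} compares the guarantees for uniformly sampled permutations.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
{\bf Analysis} & {\bf Order of $r$} & {\bf Domain}\\
\midrule
Raj et al.\ \cite{raj} & $n^2\varepsilon^{-2}$ times a logarithm of $\diam(X)$ & compact $X$\\
Operator norm bounds \cite{ar,tw1,tw2} & $\varepsilon^{-1}n\log n$ & $\R^d$\\
Theorem \ref{thm:main} & $\varepsilon^{-1}\log n$ & $\R^d$\\
\bottomrule
\end{tabular}
\caption{Group samples sufficient for kernel error $\varepsilon$ with constant probability.}\label{tab:perm}
\end{table}

\subsection{Local distributions}

If $q$ is uniform on a subset $G_0\subset G$, as in \cite{mvp}, then $\kappa=1/\nu(G_0)$. The von Mises density on the circle, proportional to $e^{\lambda\cos\vartheta}$ with $\lambda\ge0$, has $\kappa\le\sup q\le C\sqrt{1+\lambda}$. For every orthogonal action of the circle on $\R^d$, whatever frequencies it contains, it thus suffices to take $r$ of order $\varepsilon^{-2}\log(2+\lambda)+\varepsilon^{-1}\log(4d)\log^3(2+\lambda)$.

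\section{Related Work}

\noindent{\bf Invariant Kernels and Random Features.} Haar integration kernels appear in \cite{hvb}. Mroueh, Voinea and Poggio \cite{mvp} studied their approximation with sampled templates and group elements. Raj et al.\ \cite{raj} combined general distributions on the group with the Fourier features of \cite{rr}, and Dao et al.\ \cite{dao} used such features for data augmentation. Sriperumbudur and Szab\'o \cite{ss} obtained the optimal rate in the number of templates. Our treatment of the templates is their argument.

\smallskip
\noindent{\bf Sampled Group Averages.} The Alon--Roichman theorem \cite{ar}, in its matrix concentration form \cite{lr}, bounds the error of a sampled average on a finite group by $O(\sqrt{\log|G|/r})$ in operator norm. Tahmasebi and Weber applied this to approximate symmetry \cite{tw1} and to supremum norm bounds in an RKHS \cite{tw2}. With Jegelka \cite{twj} they treated compact groups acting on a function space $\mathcal F$, with $\log\min\{|G|,\dim\mathcal F\}$ in place of $\log|G|$. On a ball of radius $R$ about the origin one can apply this to a Taylor truncation of the Gaussian kernel \cite{cks}. That gives $r$ of order $\varepsilon^{-1}(R^2/\sigma^2+\log(1/\varepsilon))\log d$ for Haar sampling. To our knowledge, no earlier bound for general compact groups is both sublinear in $d$ and independent of $R/\sigma$. Our bound on the term $B$ below is a weighted form of the argument in \cite{lr}.

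\smallskip
\noindent{\bf Proof Techniques.} Rademacher chaoses are a standard route to uniform bounds for kernel statistics \cite{np,sfgls,dg}, and \cite{nh} gives general bounds over classes of input transformations. Comparing the quadratic forms of group elements along words, and then applying the matrix Chernoff bound, is an idea used to sparsify Cayley graphs \cite{hlmpz,bklm}. Lemma \ref{lem:cover} combines it with the familiar pigeonhole argument on the growth of product sets and with a packing argument.

\section{Concluding Remarks}

For Gaussian kernels and compact groups, invariance to accuracy $\varepsilon$ costs $O(\log d/\varepsilon)$ sampled transformations, and one sample serves every data set and every bandwidth. We do not know whether the factor $\log^3(e\kappa)$ is needed. It may be possible to replace $\log(4d)\log^3(e\kappa)$ by $\log(4d\kappa)$ in Theorem \ref{thm:embed}, which would close the remaining gap with Theorem \ref{thm:lower}(i).

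\appendix
\section{Appendix}

Changing $\sigma$ is the same as rescaling the inputs, so we take $k(x,y)=e^{-\|x-y\|^2}$ except when bounding the template error. For a matrix, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. For a random matrix $Z$ let $\mn{Z}_p=(\E\|Z\|_{S_p}^p)^{1/p}$, where $\|\cdot\|_{S_p}$ is the Schatten norm. Recall that $\|Z\|\le\|Z\|_{S_p}\le n^{1/p}\|Z\|$ in dimension $n$. Besides symmetrization, Dudley's entropy bound and the bounded differences inequality \cite{ver}, we use the following facts.

\begin{itemize}
\item[(F1)] If $Z_1,\dots,Z_r$ are matrix martingale differences and $p\ge2$, then $\mn{\sum_aZ_a}_p^2\le(p-1)\sum_a\mn{Z_a}_p^2$ \cite{rx}.
\item[(F2)] If $Z_1,\dots,Z_N$ are independent $n\times n$ matrices with $0\preceq Z_a\preceq RI$ and $\E Z_a=I$, then $\frac12I\preceq\frac1N\sum_aZ_a\preceq2I$ with probability at least $1-2ne^{-N/(8R)}$ (matrix Chernoff \cite{tropp}).
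\item[(F3)] If $Z_a$ are independent centered symmetric $n\times n$ matrices with $\|Z_a\|\le1$ and $\|\sum_a\E Z_a^2\|\le v$, then $\Pr[\|\sum_aZ_a\|\ge\sqrt{2vu}+2u/3]\le2ne^{-u}$ for $u>0$ (matrix Bernstein \cite{tropp}). By integration, $\mn{\sum_aZ_a}_p\le C(\sqrt{vp}+p)$ for $p\ge\max\{2,\log n\}$.
\end{itemize}

We prove Theorem \ref{thm:embed} first, so for now $G$ is compact and $\kappa<\infty$. Put $\ell=\log(4d)$ and $\Lambda=\log(e\kappa)$, and define
\[
Q(g)=(g-I)^\top(g-I),\qquad \varphi_x(g)=e^{-x^\top Q(g)x},\qquad V_x(t)=\{g\in G:x^\top Q(g)x\le t\}.
\]
Then $v^\top Q(g)v=\|gv-v\|^2$ and $k(gx,hx)=\varphi_x(g^{-1}h)$.

\begin{lemma}[Covering lemma]\label{lem:cover}
For every $t\ge1$ there is a set $\cE_t$ of at most $\exp(3203\,t^3\ell)$ positive semidefinite $d\times d$ matrices with the following property. For every $x\in\R^d$ with $\nu(V_x(t))\ge e^{-2t}$, some $\Sigma\in\cE_t$ satisfies
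\[
Q(g)\preceq\Sigma\quad\text{for all }g\in V_x(t),\qquad\text{and}\qquad x^\top\Sigma x\le3200\,t^3 .
\]
\end{lemma}

\begin{proof}
Fix such an $x$ and write $V=V_x(t)$. Since $V$ is compact and contains the identity, the product sets $V^m$ are compact and increasing. There is an integer $1\le m\le\lceil3t\rceil$ with
\[
\nu(V^{m+1})\le2\nu(V^m),
\]
because otherwise some product set would have measure greater than $2^{3t}e^{-2t}>1$. Note that $m+1\le5t$. Let $\overline Q_x$ be the average of $Q$ over $V^{m+1}$ with respect to $\nu$.

For $g,h\in G$ and $v\in\R^d$, orthogonality gives $\|gv-v\|\le\|hv-v\|+\|ghv-v\|$. Hence $Q(g)\preceq2Q(h)+2Q(gh)$. Let $g\in V$ and average over $h\in V^m$. Both $V^m$ and $gV^m$ lie in $V^{m+1}$, so invariance of $\nu$ yields
\begin{equation}\label{eq:dom}
Q(g)\preceq\frac4{\nu(V^m)}\int_{V^{m+1}}Q\,d\nu\preceq8\,\overline Q_x\qquad(g\in V).
\end{equation}
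If $h=u_1\cdots u_{m+1}$ with all $u_i\in V$, then $\|hv-v\|\le\sum_i\|u_iv-v\|$. Using \eqref{eq:dom} for general $v$, and the definition of $V$ for $v=x$, we get
\begin{equation}\label{eq:word}
Q(h)\preceq200\,t^2\,\overline Q_x\quad(h\in V^{m+1}),\qquad x^\top\overline Q_xx\le25\,t^3 .
\end{equation}

Let $N=\lceil1600\,t^2\ell\rceil$ and
\[
\Omega_x=\Big\{(h_1,\dots,h_N)\in G^N:\ \tfrac12\overline Q_x\preceq\frac1N\sum_{a=1}^NQ(h_a)\preceq2\overline Q_x\Big\}.
\]
Draw $h_1,\dots,h_N$ independently from $\nu$ conditioned on $V^{m+1}$. By \eqref{eq:word}, each $Q(h_a)$ vanishes on the kernel of $\overline Q_x$. On the range of $\overline Q_x$, apply (F2) to $\overline Q_x^{-1/2}Q(h_a)\overline Q_x^{-1/2}$ with $R=200t^2$. The tuple lies in $\Omega_x$ with probability at least $1-2de^{-\ell}=1/2$. Therefore
\[
\nu^{\otimes N}(\Omega_x)\ge\tfrac12\,\nu(V^{m+1})^N\ge\tfrac12e^{-2tN}.
\]

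Among the vectors satisfying the hypothesis, choose a maximal family whose sets $\Omega_{x'}$ are pairwise disjoint. It has at most $2e^{2tN}\le\exp(3203\,t^3\ell)$ members. Let $\cE_t$ consist of the matrices $32\,\overline Q_{x'}$ for $x'$ in this family. For any $x$ satisfying the hypothesis, $\Omega_x$ meets one of these sets $\Omega_{x'}$. A common tuple shows that $\frac14\overline Q_x\preceq\overline Q_{x'}\preceq4\overline Q_x$. So $\Sigma=32\,\overline Q_{x'}$ satisfies $8\,\overline Q_x\preceq\Sigma\preceq128\,\overline Q_x$, and \eqref{eq:dom} and \eqref{eq:word} finish the proof.
\end{proof}

Let $g_a,g_b'\sim q$ and uniform signs $\xi_a,\xi_b'$, for $1\le a,b\le r$, all be independent. For a scalar or matrix valued function $f$ on $G$, define
\[
\cS(f)=\sum_{a,b=1}^r\xi_a\xi_b'\,f(g_a^{-1}g_b').
\]
The next lemma bounds $\cS$ on a family of quadratic forms, with a gain for those of small integral.

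\begin{lemma}\label{lem:chaos}
Let $T$ be a Borel map from $G$ to symmetric $n\times n$ matrices with $0\preceq T\preceq I$. Let $p\ge\max\{2,\log n\}$ and $\eta\in(0,1]$. There is a random variable $Y\ge0$ with $\E Y^p\le1$ such that, for all unit vectors $v$ simultaneously, the function $f_v(g)=v^\top T(g)v$ satisfies
\[
|\cS(f_v)|\le C\,Y\,pr\,\min\left\{1,\ \eta+\sqrt{\frac pr}+\eta^{-2}\Big(\kappa\int f_v\,d\nu\Big)^{1/2}\right\}.
\]
\end{lemma}

\begin{proof}
Write $M=\cS(T)=\sum_a\xi_aM_a$, where $M_a=\sum_b\xi_b'T(g_a^{-1}g_b')$. In each sum the terms are martingale differences when its signs are revealed last. Two applications of (F1) give
\begin{equation}\label{eq:M}
\mn{M}_p\le\sqrt{pr}\,\mn{M_1}_p\le pr\,n^{1/p}\le e\,pr .
\end{equation}

Let $P$ be the spectral projection of $\int T\,d\nu$ onto its eigenvalues in $[0,\eta^4/\kappa]$. Fix $g\in G$ and a unit vector $w$, and put $F(h)=w^\top PT(g^{-1}h)Pw\in[0,1]$. Invariance of $\nu$ gives $\int F\,d\nu\le\eta^4/\kappa$. By Cauchy--Schwarz,
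\[
\int Fq\,d\nu\le\Big(\kappa\int F^2d\nu\Big)^{1/2}\le\eta^2 .
\]
Since $(PTP)^2\preceq PTP$, conditionally on $g_1$ the sum $PM_1P$ satisfies (F3) with variance bound $r\eta^2$. Together with (F1), this gives
\begin{equation}\label{eq:PMP}
\mn{PMP}_p\le\sqrt{pr}\,\mn{PM_1P}_p\le C_0\,pr\big(\eta+\sqrt{p/r}\big)
\end{equation}
for a universal constant $C_0$. Set
\[
Y=\frac12\left(\frac{\|M\|}{e\,pr}+\frac{\|PMP\|}{C_0\,pr(\eta+\sqrt{p/r})}\right).
\]
Then $\E Y^p\le1$ by \eqref{eq:M} and \eqref{eq:PMP}. For a unit vector $v$ we have $\cS(f_v)=v^\top Mv$, and
\[
|v^\top Mv|\le\min\big\{\|M\|,\ \|PMP\|+2\|v-Pv\|\,\|M\|\big\}.
\]
Finally, $\|v-Pv\|^2\le\eta^{-4}\kappa\int f_v\,d\nu$ by the definition of $P$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:embed}]
Let $W=\sup_x\|\widehat\mu_x-\mu_x\|$. Changing one $g_a$ changes $W$ by at most $2/r$. By the bounded differences inequality, it suffices to show that $\E W^2\le C\ell\Lambda^3/r$. Put $\theta=\ell/r$. Since $W\le2$, we may assume $\theta<1$.

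\medskip
\noindent{\bf Discarding widely spread orbits.}
Let $X_\theta=\{x:\|\mu_x\|^2\ge\theta\}$ and $W_\theta=\sup_{x\in X_\theta}\|\widehat\mu_x-\mu_x\|$. Suppose $x\notin X_\theta$. As $\|\mu_0\|=1$, continuity gives $\lambda\in(0,1)$ with $\|\mu_{\lambda x}\|^2=\theta$. Each term of $\|\widehat\mu_x\|^2=r^{-2}\sum_{a,b}e^{-\|g_ax-g_bx\|^2}$ can only increase when $x$ is replaced by $\lambda x$. Thus $\|\widehat\mu_x\|\le\|\widehat\mu_{\lambda x}\|\le\sqrt\theta+W_\theta$. Since also $\|\mu_x\|\le\sqrt\theta$,
\begin{equation}\label{eq:Wtheta}
W\le W_\theta+2\sqrt\theta .
\end{equation}

\noindent{\bf Symmetrizing and decoupling.}
Symmetrization gives
\[
\E W_\theta^2\le\frac4{r^2}\,\E\sup_{x\in X_\theta}\sum_{a,b}\xi_a\xi_b\,\varphi_x(g_a^{-1}g_b).
\]
The diagonal terms sum to $r$. The other terms sum to $4\,\E_U\sum_{a\in U,\,b\notin U}\xi_a\xi_b\varphi_x(g_a^{-1}g_b)$, where $U$ is a uniformly random subset of $\{1,\dots,r\}$. Fix $U$. As a process in $x$, the inner sum has the same law as the average of $\cS(\varphi_x)$ over the signs $\xi_a$, $a\notin U$, and $\xi_b'$, $b\in U$. By Jensen's inequality,
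\[
\E W_\theta^2\le\frac4r+\frac{16}{r^2}\,\E\sup_{x\in X_\theta}|\cS(\varphi_x)| .
\]
In view of \eqref{eq:Wtheta}, it remains to prove
\begin{equation}\label{eq:goal}
\E\sup_{x\in X_\theta}|\cS(\varphi_x)|\le C\,r\ell\Lambda^3 .
\end{equation}

\noindent{\bf A countable family of matrix functions.}
For integers $j,n\ge0$ put
\[
t_j=2^j\Lambda,\qquad\eta_j=\exp(-2^j/12),\qquad p_{j,n}=\ell\,(4000\,t_j^3+n).
\]
Let $J\ge0$ be the least integer with $e^{-t_J}\le\theta/2$. Consider all tuples $\alpha=(i,j,\Sigma_i,\dots,\Sigma_j,n)$ with $0\le i\le j\le J$, $\Sigma_u\in\cE_{t_u}$ for $i\le u\le j$, and $n\ge0$. For each tuple define
\begin{gather*}
D_j=\{g:Q(g)\preceq\Sigma_j\}\setminus\bigcup_{i\le u<j}\{g:Q(g)\preceq\Sigma_u\},\qquad
R_j(g)=\Sigma_j^{-1/2}Q(g)\Sigma_j^{-1/2},\\
T_\alpha(g)=\one_{D_j}(g)\,\big(I-R_j(g)\big)^{\otimes n},
\end{gather*}
where inverses are pseudo-inverses and the zeroth tensor power is $1$. For $g\in D_j$ we have $0\preceq R_j(g)\preceq I$ and $Q(g)=\Sigma_j^{1/2}R_j(g)\Sigma_j^{1/2}$. So $0\preceq T_\alpha\preceq I$, and $T_\alpha$ has dimension $d^n\le e^{p_{j,n}}$.

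Let $Y_\alpha$ be given by Lemma \ref{lem:chaos} for $T_\alpha$, $p_{j,n}$ and $\eta_j$, and let $Y_*=\sup_\alpha Y_\alpha$. Since $\sum_{u\le j}t_u^3\le\frac87t_j^3$, the number of tuples with given $j$ and $n$ is at most
\[
(j+1)\exp\big(3203\cdot\tfrac87\,\ell t_j^3\big)\le\exp(3700\,\ell t_j^3).
\]
For $y\ge e$, Markov's inequality gives $\Pr[Y_\alpha>y]\le y^{-p_{j,n}}\le(e/y)^2e^{-p_{j,n}}$. Hence
\[
\Pr[Y_*>y]\le(e/y)^2\sum_{j,n\ge0}e^{-300\cdot8^j-n}\le(e/y)^2,
\]
and $\E Y_*\le2e$. Nothing in this construction depends on $x$.

\medskip
\noindent{\bf Splitting $\varphi_x$ into levels.}
Fix $x\in X_\theta$. For independent $g,g'\sim q$, the element $g^{-1}g'$ has density $h\mapsto\int q(g)q(gh)\,d\nu(g)$, which is at most $\kappa$ by Cauchy--Schwarz. Therefore
\[
\theta\le\|\mu_x\|^2=\E\,\varphi_x(g^{-1}g')\le\kappa\,\nu(V_x(t_J))+e^{-t_J}.
\]
It follows that $\nu(V_x(t_J))\ge e^{-t_J}/\kappa\ge e^{-2t_J}$. Let $i\le J$ be the least index with $\nu(V_x(t_i))\ge e^{-2t_i}$. The same inequality holds at all larger indices, so Lemma \ref{lem:cover} provides matrices $\Sigma_j\in\cE_{t_j}$ for $x$, for all $i\le j\le J$. The resulting sets $D_i,\dots,D_J$ are disjoint, and $D_i\cup\dots\cup D_j\supset V_x(t_j)$ for each $j$. Outside their union $\varphi_x\le e^{-t_J}\le\theta$. As $r^2\theta=r\ell$,
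\begin{equation}\label{eq:split}
|\cS(\varphi_x)|\le r\ell+\sum_{j=i}^J|\cS(\varphi_x\one_{D_j})| .
\end{equation}

For $j\ge\max\{i,1\}$ we have $\int\varphi_x\one_{D_j}\,d\nu\le2e^{-t_{j-1}}$. Indeed, $\varphi_x\le e^{-t_{j-1}}$ outside $V_x(t_{j-1})$. If $j>i$, then $V_x(t_{j-1})$ is disjoint from $D_j$. If $j=i$, it has measure less than $e^{-2t_{j-1}}$ by minimality of $i$. Since $\kappa=e^{\Lambda-1}$ and $\Lambda\ge1$, we obtain
\begin{equation}\label{eq:mass}
\kappa\int\varphi_x\one_{D_j}\,d\nu\le2\exp(-2^{j-1})=2\eta_j^6\qquad(j\ge\max\{i,1\}).
\end{equation}

\noindent{\bf Bounding one level.}
Fix $i\le j\le J$. Write $\Sigma_j^{1/2}x=\sqrt L\,z$ with $\|z\|=1$ and $L=x^\top\Sigma_jx\le3200\,t_j^3$. For $g\in D_j$,
\[
\varphi_x(g)=e^{-Lz^\top R_j(g)z}=e^{-L}\,e^{Lz^\top(I-R_j(g))z}.
\]
Expanding the last exponential gives
\[
\varphi_x\one_{D_j}=\sum_{n\ge0}w_nf_n,\qquad w_n=e^{-L}\frac{L^n}{n!},\qquad
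f_n=(z^{\otimes n})^\top\,T_{(i,j,\Sigma_i,\dots,\Sigma_j,n)}\,z^{\otimes n}.
\]
The weights $w_n$ form a Poisson distribution with mean $L$, so $\sum_nw_np_{j,n}^2\le C(\ell t_j^3)^2$.

Apply the bound of Lemma \ref{lem:chaos} to each $f_n$. If $j=0$, the first entry of the minimum gives
\[
|\cS(\varphi_x\one_{D_0})|\le CY_*\,r\ell\Lambda^3 .
\]
If $j\ge1$, we use the second entry. By Cauchy--Schwarz and \eqref{eq:mass},
\[
\sum_nw_np_{j,n}\Big(\kappa\int f_n\,d\nu\Big)^{1/2}\le C\ell t_j^3\Big(\kappa\int\varphi_x\one_{D_j}\,d\nu\Big)^{1/2}\le C\ell t_j^3\eta_j^3 .
\]
Also $\sum_nw_np_{j,n}\le C\ell t_j^3$ and $\sum_nw_np_{j,n}^{3/2}\le C(\ell t_j^3)^{3/2}$. Thus
\[
|\cS(\varphi_x\one_{D_j})|\le CY_*\,r\ell\,\big(t_j^3\eta_j+\sqrt\theta\,t_j^{9/2}\big).
\]

\noindent{\bf Summing the levels.}
We have $\sum_{j\ge1}t_j^3\eta_j=\Lambda^3\sum_{j\ge1}8^je^{-2^j/12}\le C\Lambda^3$. If $J\ge1$, minimality of $J$ gives $t_J\le2\log(2/\theta)$, and so
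\[
\sum_{j=1}^J\sqrt\theta\,t_j^{9/2}\le C\sqrt\theta\,\log^{9/2}(2/\theta)\le C .
\]
Now \eqref{eq:split} yields $|\cS(\varphi_x)|\le C(1+Y_*)\,r\ell\Lambda^3$ for every $x\in X_\theta$. Taking the supremum and then the expectation proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $W$ be as above, and put
\[
A=\sup_{x,y\in X}\big|\langle\psi_{RF}(x),\psi_{RF}(y)\rangle-\widehat k_{q,G}(x,y)\big|,\qquad
B=\sup_{x,y\in\R^d}\big|\langle\widehat\mu_x-\mu_x,\mu_y\rangle\big| .
\]
Let $\Delta$ be the left side of \eqref{eq:global}. The error of the features is at most $A+\Delta$. It suffices to show that each of $A$ and $\Delta$ is at most $\varepsilon/2$ with probability at least $1-\delta/2$. Expanding $\langle\widehat\mu_x,\widehat\mu_y\rangle$ around $\mu_x$ and $\mu_y$ gives
\begin{equation}\label{eq:expand}
\Delta\le2B+W^2 .
\end{equation}

\noindent{\bf Bounding A.}
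We follow \cite{ss}. Condition on the group samples. Then
\[
A\le\frac1{r^2}\sum_{a,b}\ \sup_{z\in g_aX-g_bX}\Big|\frac1s\sum_{j=1}^se^{-\mathrm i\langle\omega_j,z\rangle}-\E e^{-\mathrm i\langle\omega,z\rangle}\Big| ,
\]
and each set $g_aX-g_bX$ lies in a ball of radius $2\diam(X)$. Let $\gamma=s^{-1/2}\|[\omega_1\cdots\omega_s]\|$. Condition \eqref{eq:s} forces $s\ge d$, so the usual bound on the norm of a Gaussian matrix \cite{ver} gives $\E\gamma\le(1+\sqrt{d/s})/\sigma\le2/\sigma$.

The maps $z\mapsto\cos\langle\cdot,z\rangle$ and $z\mapsto\sin\langle\cdot,z\rangle$ are $\gamma$-Lipschitz into $L^2$ of the empirical measure of the templates. The images of the ball therefore have $u$-nets of size $(1+4\gamma\diam(X)/u)^d$. Symmetrization, Dudley's bound and Jensen's inequality give
\[
\E A\le\frac C{\sqrt s}\,\E\int_0^2\sqrt{1+d\log\big(1+4\gamma\diam(X)/u\big)}\,du\le C\sqrt{\frac{d\log(2+\diam(X)/\sigma)}s}.
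\]
Changing one template changes $A$ by at most $2/s$. The bounded differences inequality and \eqref{eq:s} give the required bound on $A$.

\medskip
\noindent{\bf Bounding B.}
Assume $\kappa<\infty$. The rule $\rho(g)k(x,\cdot)=k(gx,\cdot)$ defines a strongly continuous unitary representation of $G$ on the complexification of $\cH$. For any representation $\pi$, write $M_\pi=\int\pi\,q\,d\nu$ and $\widehat M_\pi=\frac1r\sum_a\pi(g_a)$. Then $\mu_x=M_\rho k(x,\cdot)$ and $\widehat\mu_x=\widehat M_\rho k(x,\cdot)$. By the Peter--Weyl theorem, $\rho$ is a direct sum of irreducible representations $\pi$ of finite dimensions $d_\pi$. For the trivial one, $\widehat M_\pi=M_\pi$. Hence
\[
B\le\|M_\rho^*(\widehat M_\rho-M_\rho)\|\le\sup_{\pi\ne1}\|M_\pi\|\,\|\widehat M_\pi-M_\pi\| ,
\]
where $\pi$ ranges over inequivalent nontrivial irreducible representations.

Parseval's identity gives $\sum_{\pi\ne1}d_\pi\|M_\pi\|_{S_2}^2=\kappa-1$. Since also $\|M_\pi\|\le1$, we have $\|M_\pi\|^2\le\chi$ for $\pi\neq1$. In particular $B=0$ when $\kappa=1$. Let $\kappa>1$ and $p\ge2$. By (F1), $\E\|\widehat M_\pi-M_\pi\|^p\le d_\pi(4p/r)^{p/2}$. Therefore
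\[
\E B^p\le\Big(\frac{4p}r\Big)^{p/2}\sum_{\pi\ne1}d_\pi\|M_\pi\|^p
\le\Big(\frac{4p}r\Big)^{p/2}\chi^{p/2-1}(\kappa-1)\le\kappa\Big(\frac{4\chi p}r\Big)^{p/2}.
\]
Take $p=2+\log(\kappa/\delta)$. By Markov's inequality, with probability at least $1-\delta/4$,
\[
B\le2e\sqrt{\frac{\chi p}r}\le C\sqrt{\frac{\chi\log(2\kappa/\delta)}r}.
\]
Combine this with \eqref{eq:expand} and with Theorem \ref{thm:embed} at failure probability $\delta/4$. Under \eqref{eq:ra}, we get the required bound on $\Delta$.

\medskip
\noindent{\bf Arbitrary distributions.}
Write
\[
\widehat k_{q,G}(x,y)-k_{q,G}(x,y)=\langle\widehat\mu_x-\mu_x,\widehat\mu_y\rangle+\langle\mu_x,\widehat\mu_y-\mu_y\rangle .
\]
Each term is an average of point evaluations, so $\Delta\le2\sup_{x,z}|\widehat\mu_x(z)-\mu_x(z)|$. Moreover $k(gx,z)=\int_0^\infty\one\{\|gx-z\|^2\le t\}\,e^{-t}dt$. Thus $\Delta$ is at most twice the largest difference between the empirical and true probabilities of a set $\{g:\|gx-z\|^2\le t\}$.

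For fixed $g$, membership in such a set is decided by the sign of a quadratic polynomial in the $n=2d+1$ parameters $(x,z,t)$. By Warren's bound \cite{gj}, any $m\ge n$ such polynomials have at most $(16em/n)^n$ sign patterns. The class of sets therefore has VC dimension at most $Cd$, and its expected uniform deviation is at most $C\sqrt{d/r}$ \cite{ver}. Under \eqref{eq:rb}, the bounded differences inequality gives the required bound on $\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
In our normalization, $X$ consists of the indicator vectors $\one_S$ of sets $S\subset\{1,\dots,d\}$. Write $g(j)$ for the $j$th sign of $g$, and put $\zeta=e^{-4}$ and $\beta_\pm=(1\pm\zeta)/2$. Then $k(g\one_S,h\one_S)=\prod_{j\in S}(\beta_++\beta_-g(j)h(j))$. For any $w:G\to\R$ this gives
\begin{equation}\label{eq:walsh}
\sum_{g,h}w(g)w(h)\,k(g\one_S,h\one_S)=\sum_{U\subset S}\beta_+^{|S|-|U|}\beta_-^{|U|}\,b_U^2,\qquad b_U=\sum_gw(g)\prod_{j\in U}g(j).
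\end{equation}
A centered binomial variable $Z$ with variance $v$ has $\E Z^4\le3v^2+v$. By H\"older's inequality,
\begin{equation}\label{eq:binom}
\E Z_+=\E Z_-=\tfrac12\E|Z|\ge\frac{v^{3/2}}{2(\E Z^4)^{1/2}}\ge\tfrac14\min\{v,\sqrt v\}.
\end{equation}

For (i) it suffices to obtain the two terms from different densities and use whichever gives the larger error. The claim about $\psi_{RF}$ then follows from Jensen's inequality over the templates.

\medskip
\noindent{\bf The term $\log d/r$.}
Let $q$ be the Haar measure. By \eqref{eq:walsh}, the error at $\one_{\{j\}}$ is $\beta_-\widehat b_j^{\,2}$, where $\widehat b_j=\frac1r\sum_ag_a(j)$. These $d$ averages of uniform signs are independent. The lower tail estimate for Rademacher sums \cite{ms} gives $\Pr[\widehat b_j\ge c\min\{1,\sqrt{u/r}\}]\ge ce^{-u}$ for every $u>0$. Taking $u=\log d$ shows that $\E\max_j\widehat b_j^{\,2}\ge c\min\{1,\log d/r\}$.

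\medskip
\noindent{\bf The square root term for $K\le2$.}
Let $q(g)=1+\tau g(1)$ with $\tau=\frac12\sqrt{K-1}\le\frac12$, so that $\kappa=1+\tau^2\le K$. The error at $\one_{\{1\}}$ is
\[
\beta_-|\widehat b_1^{\,2}-\tau^2|\ge2\beta_-\tau(\widehat b_1-\tau)_+ .
\]
By \eqref{eq:binom}, its mean is at least $c\tau/\sqrt r\ge c\sqrt{\log K/r}$.

\medskip
\noindent{\bf The square root term for $K>2$.}
Let $m=\min\{d,\lfloor\log_2K\rfloor\}$ and $u=1/(4m)$. On the first $m$ coordinates, let $q$ flip only coordinate $j$ with probability $u$, for each $j\le m$, and flip none with probability $3/4$. Let the other signs be independent and uniform. Then $\kappa\le2^m\le K$.

Let $\widehat u_j$ be the fraction of samples that flip coordinate $j\le m$. For $S\subset\{1,\dots,m\}$, summing over pairs of samples gives
\[
\widehat k_{q,G}(\one_S,\one_S)=\Big(1-(1-\zeta)\sum_{j\in S}\widehat u_j\Big)^2+(1-\zeta^2)\sum_{j\in S}\widehat u_j^{\,2}.
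\]
The same formula with $u$ in place of $\widehat u_j$ gives $k_{q,G}(\one_S,\one_S)$. Choose $S=\{j\le m:\widehat u_j<u\}$, and put $H=\sum_{j\le m}(u-\widehat u_j)_+$. The first term exceeds its true value by at least $\frac32(1-\zeta)H\ge H$. The second falls short of its true value by at most $2uH\le H/2$. So the error is at least $H/2$. By \eqref{eq:binom} with $v=ru(1-u)\ge3r/(16m)$,
\[
\E H\ge\frac m{4r}\min\{v,\sqrt v\}\ge c\min\{1,\sqrt{m/r}\}.
\]
This proves (i).

\medskip
\noindent{\bf Arbitrary elements and weights.}
Apply \eqref{eq:walsh} to $w=\sum_aw_a\delta_{h_a}$, and note that $k_{q,G}(\one_S,\one_S)=\beta_+^{|S|}$ for the Haar measure. The choice $S=\emptyset$ gives $|b_\emptyset^2-1|\le\varepsilon$. The choice $S=\{j,l\}$ with $j\ne l$ then gives $\beta_-^2b_{\{j,l\}}^2\le(1+\beta_+^2)\varepsilon$, so $b_{\{j,l\}}^2\le6\varepsilon$. Consequently the $d\times d$ matrix with entries
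\[
\frac1{b_\emptyset}\sum_{a=1}^rw_a\,h_a(j)h_a(l)
\]
has rank at most $r$, unit diagonal, and off-diagonal entries of absolute value at most $3\sqrt\varepsilon$. Alon \cite{alon} proved that a $d\times d$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\gamma$, where $d^{-1/2}\le\gamma<1/4$, has rank at least $c\log d/(\gamma^2\log(1/\gamma))$. Taking $\gamma=3\sqrt\varepsilon$ proves (ii).
\end{proof}

\end{document}
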